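# A short proof of the approximation guarantee for multi-task allocation in mobile edge computing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mobile edge computing (MEC), devices save energy by sending tasks to a nearby server. Liu and Liu studied how to maximize this saving when the server has limited capacity, at most $K$ tasks are admitted, and each device offloads at most one task. Their main theorem states that their algorithm PTAS-ALLOC, which enumerates $q$ tasks and rounds the other demands, is a polynomial time approximation scheme (PTAS). We give a short, self-contained proof by counting the tasks of an optimal solution that are each worth at least the algorithm's error. The proof improves the ratio from $q/(q+1)$ to $(q+1)/(q+2)$, which is tight whenever $K\ge q+2$. The same accuracy is therefore reached by enumerating one task fewer. This also recovers the originally stated running time, whose derivation omits one pass over the tasks.

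**Keywords:** Mobile edge computing, Computation offloading, Multiple-choice knapsack, Polynomial time approximation scheme

## Introduction

An edge server can relieve mobile devices of expensive computations, but its processor and wireless channels are shared. When every device holds several tasks, the server must choose both the devices to serve and the task to take from each. Once deadlines have fixed the resource demands, maximizing the energy saved is a multiple-choice knapsack problem with a cardinality constraint.

Liu and Liu [1] introduced PTAS-ALLOC for this problem and showed that it is a PTAS. Their analysis follows that of Dobzinski and Nisan [2]. It sorts an optimal solution by saving, splits off the best $q$ tasks, and normalizes the solution so that it exhausts the capacity. It then locates the largest remaining demand and compares the rounded and unrounded residual optima.

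This paper argues from the error instead. Suppose the algorithm misses the optimum by $\Delta>0$. Whichever $q$ tasks of an optimal solution it enumerates, some other task of that solution must be worth at least $\Delta$. Hence there are $q+1$ such tasks. The algorithm does at least as well as any feasible set of $q+1$ tasks, so its value is at least $(q+1)\Delta$. The contributions are as follows.

- We prove the guarantee of [1] for the same algorithm, with no sorting, normalization or residual optimum.
- The proof gives the stronger ratio $(q+1)/(q+2)$. We show that this is the exact worst-case ratio for every $K\ge q+2$.
- We correct the operation count in [1], and show that the stated accuracy and running time hold together when one task fewer is enumerated.

As in [1], the ratio refers to the energy saved by the offloading decision, not to the total energy consumed.

## Related Work

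The closest argument is that of Dobzinski and Nisan [2, Lemma 3.2], who obtained the ratio $q/(q+1)$ for multi-unit auctions. The rounding scheme is theirs. So is the observation, which we also use, that deleting one large demand pays for rounding up all the others. Liu and Liu [1] carried both over to the cardinality-constrained setting.

Improving a ratio by comparing against a few items taken alone is also an established idea. It appears in the $1/2$-approximation of [2, Lemma 3.7], which resembles our case $q=0$. Caprara et al. [3] combined enumeration with a $1/2$-approximation subroutine for the cardinality-constrained knapsack problem, and needed to enumerate only $\lceil 1/\epsilon\rceil-2$ items; see also Mastrolilli and Hutter [4]. Our contribution is the counting argument, which shows that PTAS-ALLOC already has this advantage without an extra subroutine. Table 1 compares the analyses.

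**Table 1** Analyses of enumeration followed by demand rounding

| Reference | Sorts the optimum | Normalizes to full capacity | Ratio proved |
|---|---|---|---|
| [2, Lemma 3.2] | Yes | Yes | $q/(q+1)$ |
| [1, Theorem 1] | Yes | Yes | $q/(q+1)$ |
| This paper | No | No | $(q+1)/(q+2)$ |

Another line of work rounds profits instead of demands. Doron-Arad et al. [5, Theorem 1.3] gave a fully polynomial scheme (FPTAS) for finding a maximum-profit independent set of a laminar matroid under one budget constraint. Constraints (3) and (4) below define a laminar matroid. The energy-saving problem therefore has an FPTAS, and the assertion in [1] that a PTAS is best possible does not apply to it. That result concerns a different algorithm and gives no guarantee for PTAS-ALLOC. Our proofs rely on none of the results cited here.

### Organization

The next section states the problem. We then describe the algorithm, prove its properties, and construct instances that attain the ratio. The last section concludes.

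## Problem Formulation

### System Model

There are $N$ devices. Device $i$ owns a nonempty set $\mathcal T_i$ of tasks, and there are $T$ tasks in all. The server has capacity $f\ge 0$ and admits at most $K\ge1$ tasks.

Offloading task $t$ takes $d(t)>0$ units of capacity, the least amount that meets its deadline. Tasks that cannot meet their deadlines remotely are excluded. Offloading saves energy $E(t)$, the local execution energy minus the transmission energy, which may have either sign. In the notation of [1], these quantities are $f^r$, $d^r_{ij}$ and $E^s_{ij}$.

All data are rational. For a function $g$ on tasks, we write $g(A)=\sum_{t\in A}g(t)$.

### Mathematical Formulation

The offloading decision is a set $A$ of tasks that solves

$$\max\ E(A) \tag{1}$$

$$\text{s.t.}\quad d(A)\le f, \tag{2}$$

$$|A|\le K, \tag{3}$$

$$|A\cap\mathcal T_i|\le 1,\qquad i=1,\dots,N. \tag{4}$$

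A set satisfying (2)–(4) is *feasible*. Every subset of a feasible set is feasible. Let $OPT$ be the optimal value.

## Allocation Algorithm

### The PTAS-ALLOC Algorithm

The algorithm has an integer *depth* $q$ with $0\le q\le K$. Put $m=K-q$. For accuracy $0<\epsilon<1$, Liu and Liu use the depth

$$q_\epsilon=\min\{\lceil 1/\epsilon\rceil-1,\ K\}.$$

For a feasible set $Q$ of $q$ tasks, let $R=f-d(Q)$ be the capacity left over. If $m>0$ and $R>0$, the *rounded demand* of task $t$ is

$$w_Q(t)=\left\lceil \frac{m^2\,d(t)}{R}\right\rceil .$$

**Algorithm 1** PTAS-ALLOC at depth $q$

1. Record every feasible set of at most $q$ tasks.
2. If $m>0$, do the following for each feasible $Q$ with $|Q|=q$ and $R>0$. Consider the sets $S$ of at most $m$ tasks, from distinct devices not used by $Q$, with $w_Q(S)\le m^2$. Find one of maximum saving and record $Q\cup S$.
3. Return a recorded set of maximum saving. Call that saving $V$.

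This is Algorithm 2 of [1] in set notation. We have made two conventions explicit: enumerated sets obey (4), and rounding is skipped when no capacity or channel remains.

Step 2 uses dynamic programming. Renumber the devices not used by $Q$ as $1,\dots,n$. Let $v_i(k,c)$ be the largest saving of at most $k$ tasks from distinct devices among the first $i$, with total rounded demand at most $c$. Such a selection takes either no task or one task from device $i$, so

$$v_i(k,c)=\max\Big\{v_{i-1}(k,c),\ \max_{t\in\mathcal T_i}\big[E(t)+v_{i-1}(k-1,\,c-w_Q(t))\big]\Big\}. \tag{5}$$

Here $v_0(k,c)=0$ for $k,c\ge0$, and entries with $k<0$ or $c<0$ equal $-\infty$. Backtracking from $v_n(m,m^2)$ gives $S$.

Call a feasible set $A$ a *candidate* if either $|A|\le q$, or some $q$-element subset $Q\subset A$ satisfies $w_Q(A\setminus Q)\le m^2$.

Each set $Q\cup S$ considered in Step 2 satisfies (3) and (4) by construction. It satisfies (2) because $d(S)\le R\,w_Q(S)/m^2\le R$. Thus Steps 1 and 2 search exactly the candidates, and **$V$ is the maximum saving of a candidate**.

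### Properties

**Theorem 1** *At every depth $0\le q\le K$, PTAS-ALLOC returns a feasible set with saving*

$$V\ge\frac{q+1}{q+2}\,OPT.$$

*If $K\le q+1$, then $V=OPT$.*

***Proof***

Every feasible set of at most $q+1$ tasks is a candidate, because $d(t)\le R$ implies $w_Q(t)\le m^2$. This proves the last assertion.

Let $O$ be an optimal set and put $\Delta=OPT-V$. We may assume $\Delta>0$, so $O$ is not a candidate and $|O|>q$. Call a task $t\in O$ *valuable* if $E(t)\ge\Delta$.

Suppose that at most $q$ tasks are valuable. Choose a $q$-element set $Q\subset O$ containing all of them. The set $S=O\setminus Q$ has at most $m$ tasks and total demand at most $R$. Since $O$ is not a candidate, and each ceiling adds less than one,

$$m^2<w_Q(S)\le m^2+m .$$

By the left inequality, some $t\in S$ has $w_Q(t)>m$. By the right inequality, $O\setminus\{t\}$ is then a candidate. Hence $V\ge OPT-E(t)$, so $t$ is valuable. This contradicts $t\notin Q$.

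There are therefore $q+1$ valuable tasks. They form a candidate, so

$$V\ge(q+1)\Delta=(q+1)(OPT-V),$$

which is the required bound. □

**Theorem 2** *At depth $q$, PTAS-ALLOC uses $O\big(T^{q+1}(K-q+1)^3\big)$ arithmetic operations.*

***Proof***

There are at most $2T^q$ sets of at most $q$ tasks, and each can be generated and tested in $O(T)$ operations. For each set used in Step 2, recurrence (5) examines every task at most once for each of the $(m+1)(m^2+1)$ pairs $(k,c)$. This takes $O(T(m+1)^3)$ operations, which also covers rounding and backtracking. □

**Definition 1** A family of algorithms for a maximization problem is a *PTAS* if, for every fixed $0<\epsilon<1$, it returns a feasible solution of value at least $(1-\epsilon)OPT$ in time polynomial in the input length.

For the next theorem we take $K\le N$. By (4), a larger $K$ can be lowered to $N$ without changing the feasible sets.

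**Theorem 3** *Let $1\le K\le N$. PTAS-ALLOC is a PTAS for problem (1)–(4), both at the depth $q_\epsilon$ of [1] and at depth $q_\epsilon-1$. At the latter depth it uses*

$$O\big(T^{q_\epsilon}\max\{1,K-q_\epsilon\}^3\big)$$

*arithmetic operations.*

***Proof***

Since $q_\epsilon\ge1$, both depths are allowed. Let $q$ be either one. If $q_\epsilon=K$, then $K\le q+1$, and Theorem 1 gives $V=OPT$. Otherwise $q+2\ge\lceil1/\epsilon\rceil$, and Theorem 1 gives

$$V\ge\Big(1-\frac1{q+2}\Big)OPT\ge(1-\epsilon)\,OPT.$$

Since $K\le T$ and $q<1/\epsilon$, the count in Theorem 2 is polynomial for fixed $\epsilon$. The numbers computed are table indices, sums of input numbers and rounded quotients of such sums, so they have polynomial length. The stated count follows by putting $q=q_\epsilon-1$ in Theorem 2. □

**Remark.** Theorem 2 of [1] states the bound $O(T^q(K-q)^3)$ at depth $q=q_\epsilon$. The loops printed there do not meet it. With $T$ single-task devices and ample capacity, they fill $\binom Tq(T-q)(K-q)^3$ table entries, which is larger by a factor of order $T$ for fixed $q<K$. The PTAS conclusion is unaffected. Theorem 3 shows that lowering the depth by one achieves the stated time and accuracy together, with $K-q_\epsilon$ read as $1$ when it is zero.

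## Worst-Case Results

Theorem 1 shows that the algorithm is exact when $K\le q+1$. In every other case its ratio is attained.

**Theorem 4** *For every $q\ge0$ and $K\ge q+2$, there is an instance of (1)–(4) on which PTAS-ALLOC at depth $q$ has $V=q+1$, while $OPT=q+2$.*

***Proof***

Here $m\ge2$. Take $K$ devices, each with one task of saving $1$. Let $O$ consist of $q+2$ of these tasks, with demands $1,m^2,m^4,\dots,m^{2(q+1)}$. Put $f=d(O)$ and give every other task demand $f+1$. The feasible sets are the subsets of $O$, so $OPT=q+2$.

Any $q$-element set $Q\subset O$ leaves two tasks of $O$, with demands $a$ and $b\ge m^2a$, and leaves capacity $R=a+b$. The number $x=m^2a/(a+b)$ lies strictly between $0$ and $1$. Therefore

$$w_Q(O\setminus Q)=\lceil x\rceil+\lceil m^2-x\rceil=m^2+1 .$$

So $O$ is not a candidate. Its subsets of size $q+1$ are candidates, and hence $V=q+1$. □

## Conclusion and Future Work

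The PTAS theorem of Liu and Liu follows from counting the tasks of an optimal solution that are worth at least the algorithm's error. The count gives the ratio $(q+1)/(q+2)$, which is exact for $K\ge q+2$ and saves one level of enumeration. The tight instances use geometrically growing demands. It would be interesting to determine the worst-case ratio when all demands are of comparable size.

#### Abbreviations

MEC: Mobile edge computing; PTAS: Polynomial time approximation scheme; FPTAS: Fully polynomial time approximation scheme.
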